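# Testing for no effect in functional linear regression with functional outputs: the price of an unknown noise covariance operator

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the test of no effect in the linear model with a functional covariate and a functional response. The covariance operators of both variables are unknown and have polynomially decaying eigenvalues. For every regression operator, we determine the local minimax detection boundary up to constants. It is given by regularized canonical correlations, with the regularization stopped at the $n$th eigenvalue, where $n$ is the sample size. The upper bound needs fourth moment conditions and no eigengap. The lower bound already holds for Gaussian data. We deduce minimax rates over Sobolev-type classes of Gaussian models. For effects that are rough in the output variable, these rates are slower by a power of $n$ than what is attainable with a known noise covariance.

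*Keywords:* functional linear regression, functional response, noise covariance operator, minimax testing

## 1. Introduction

Let $X$ and $Y$ be centered, square integrable random elements of $H=\mathbb L^2([0,1])$, linked by
$$Y=SX+\varepsilon .\tag{1}$$
Here $S$ is a bounded linear operator and the noise $\varepsilon$ is independent of $X$. From $n$ independent copies of $(X,Y)$ we wish to test $H_0:SX=0$. The covariance operators $\Gamma$ of $X$ and $\Gamma_\varepsilon$ of $\varepsilon$ are unknown.

Crambes, Hilgert and Manrique [1] proposed asymptotically unbiased estimators of $\Gamma_\varepsilon$, with the construction of tests as a motivation. Can a test do as well with an estimated noise covariance as with the true one? A test that knows $\Gamma_\varepsilon$ can look in directions where the noise is arbitrarily weak. Under Brownian noise, for instance, a jump of any size is visible on a single curve. Convergence in nuclear norm gives no control of the relative error in such directions.

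We answer the question when the eigenvalues of the covariances of $X$ and $Y$ decay polynomially. An explicit index $D_n$ is attached to each model. Under fourth moment conditions, detection is possible uniformly over a neighbourhood of the model if $nD_n$ is large. It is impossible if $nD_n$ is small, even for Gaussian data. The form of $D_n$ shows that *the noise can be whitened down to the order of its $n$th eigenvalue, and that no test can go further*. This produces new minimax exponents, which depend on the spectrum of the noise.

For a scalar response, minimax adaptive tests were obtained by Hilgert, Mas and Verzelen [2]. The noise covariance is then a number, and a Fisher statistic removes it. For functional responses, Kokoszka et al. [3] test with fixed numbers of principal components, and Dette and Tang [4] develop inference based on penalized estimators. The closest lower bounds are those of Ingster [5] for a known noise covariance and of Ramdas et al. [6] for vectors with identity covariances. Regularized statistics like ours come from the kernel literature, see Fukumizu et al. [7] and, for minimax two-sample tests, Hagrass et al. [8]. To our knowledge, it had not been shown that the limit on regularization caused by estimating the covariance binds every test. This is our main contribution. It rests on a dimension-free total variation bound for Gram matrices (Lemma 5.4).

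Section 2 introduces the index and the tests. Section 3 states and discusses the two bounds. Section 4 gives minimax rates and an example. All proofs are in Section 5.

## 2. Construction of the tests

### 2.1. Preliminaries

We write $f\otimes g=\langle g,\cdot\rangle f$ and denote adjoints by a prime. The operator and Hilbert–Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_{HS}$. Let
$$\Delta=\mathbb E[Y\otimes X]=S\Gamma,\qquad \Sigma=\mathbb E[Y\otimes Y]=\Gamma_\varepsilon+S\Gamma S'.$$
Let $(\lambda_j,v_j)$ and $(\mu_i,w_i)$ be the positive eigenvalues, in non-increasing order, and the eigenfunctions of $\Gamma$ and $\Sigma$. The correlations between principal components are
$$\rho_{ij}=\langle\Delta v_j,w_i\rangle/\sqrt{\mu_i\lambda_j}.$$
We have $\|\rho\|_\infty\le1$ and $(1-\|\rho\|_\infty^2)\Sigma\le\Gamma_\varepsilon\le\Sigma$. Under $H_0$, $\Sigma=\Gamma_\varepsilon$. We use two assumptions.

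**(A.1)** There are $a_1\ge a_0>1$ and $L\ge1$ such that both $x=\lambda$ and $x=\mu$ satisfy
$$L^{-1}(j/k)^{a_1}\le x_k/x_j\le L(j/k)^{a_0}\qquad\text{for all } j\le k .$$

**(A.2)** There is $\kappa\ge1$ such that, for all bounded operators $Q$ and all $w\in H$,
$$\operatorname{Var}\langle X,QX\rangle\le\kappa\|\Gamma^{1/2}Q\Gamma^{1/2}\|_{HS}^2,\qquad \mathbb E\langle\varepsilon,w\rangle^4\le\kappa\langle\Gamma_\varepsilon w,w\rangle^2 .$$

Assumption (A.1) allows repeated eigenvalues. Assumption (A.2) holds for Gaussian data, and more generally when $X$ and $\varepsilon$ have independent Karhunen–Loève scores with bounded kurtosis.

### 2.2. The detection index

Let $\mathbb D=\{1,2,4,\dots\}$ and $\mathbb D_J=\mathbb D\cap[1,J]$. Define
$$R(k,l)=\|(\Sigma+\mu_l)^{-1/2}\Delta(\Gamma+\lambda_k)^{-1/2}\|_{HS}^2=\sum_{i,j}\rho_{ij}^2\,\frac{\lambda_j}{\lambda_j+\lambda_k}\,\frac{\mu_i}{\mu_i+\mu_l},\tag{2}$$
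$$D_{n,J}^2=\sum_{k\in\mathbb D_n}\sum_{l\in\mathbb D_J}\frac{R(k,l)^2}{kl},\qquad D_n=D_{n,n}.$$

By a *model* we mean a law of $(X,Y)$ satisfying (1). Let $P$ be a model with $\Delta\ne0$. Its neighbourhood $\mathcal V_J(P,K)$ consists of the models $\tilde P$ for which all the ratios
$$\tilde\lambda_j/\lambda_j,\quad \tilde\mu_j/\mu_j\quad(j\ge1),\qquad \tilde R(k,l)/R(k,l)\quad(k,l\in\mathbb D_J)$$
lie in $[1/K,K]$. Thus the spectra, and the strength of the effect at each resolution up to $J$, are fixed up to constants. The eigenfunctions are free.

### 2.3. The test statistics

Let $m=\lfloor n/6\rfloor$. We replace the sample by the $3m$ differences $(X_{2i}-X_{2i-1},\,Y_{2i}-Y_{2i-1})/\sqrt2$, again denoted $(X_i,Y_i)$. They follow (1) with the same $S,\Gamma,\Gamma_\varepsilon$, and (A.2) is preserved up to a change of $\kappa$.

As in [1], we split the data into three equal parts. The first gives $\hat\Gamma=m^{-1}\sum X_i\otimes X_i$ and the second gives $\hat\Sigma=m^{-1}\sum Y_i\otimes Y_i$. Let $W$ be a positive operator on the space of Hilbert–Schmidt operators, built from these two parts. On the third part we compute
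$$h_{ij}=\langle Y_i\otimes X_i,W(Y_j\otimes X_j)\rangle_{HS},\qquad T(W)=\frac{\sum_{i<j}h_{ij}}{(\sum_{i<j}h_{ij}^2)^{1/2}},$$
with $0/0=0$. Put $W_{s,t}(Z)=(\hat\Sigma+t)^{-1}Z(\hat\Gamma+s)^{-1}$, and $W_{s,t}=0$ if $st=0$. Given $\alpha\in(0,1)$, we consider three tests.

* The *local test* rejects if $T(W)\ge3(2+\log(1/\alpha))$, where
$$W=\sum_{k,l\in\mathbb D_n}\frac{R(k,l)}{kl}W_{\lambda_k,\mu_l}.$$
Here $R,\lambda,\mu$ are those of the centre $P$ of the neighbourhood.

* The *adaptive test* uses only the data. With $\hat\lambda_j,\hat\mu_i$ the eigenvalues of $\hat\Gamma,\hat\Sigma$, let
$$\hat s_k=\frac1k\sum_{j>k}\hat\lambda_j,\qquad \hat t_l=\frac1l\sum_{i>l}\hat\mu_i,\qquad u_n=2+\log\frac{|\mathbb D_n|^2}{\alpha}.$$
It rejects if $T(W_{\hat s_k,\hat t_l})\ge3u_n$ for some $k,l\in\mathbb D_n$.

* The *oracle test* is told the true $\Gamma_\varepsilon$. It is the local test with $\Gamma_\varepsilon$ in place of $\hat\Sigma$ and with $l$ ranging over $\mathbb D_J$.

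## 3. The detection boundary

### 3.1. Level and power

**Theorem 3.1.** *The three tests have level at most $\alpha$ whenever $X$ and $Y$ are independent, with no other assumption.*

*Let $P$ satisfy (A.1), with $\Delta\neq0$, and let $\delta\in(0,1)$ and $K\ge1$. There are $C$ and $n_0$, depending only on $\alpha,\delta,K,\kappa$ and the constants of (A.1), such that the following holds for $n\ge n_0$.*

1. *If $nD_n\ge C$, the local test has power at least $1-\delta$ at every model of $\mathcal V_n(P,K)$ satisfying (A.2).*
2. *The adaptive test has the same property if $nR(k,l)\ge C\sqrt{kl}\,\log\log n$ for some $k,l\in\mathbb D_n$. This holds in particular if $nD_n\ge C(1+\log_2n)\log\log n$.*
3. *If $n\le J<\infty$ and $nD_{n,J}\ge C$, the oracle test has power at least $1-\delta$ at every model of $\mathcal V_J(P,K)$ satisfying (A.2) and $\|\tilde\rho\|_\infty^2\le1/2$.*

The proof is in Section 5.1.

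### 3.2. The lower bound

The main result is the converse of the first assertion.

**Theorem 3.2.** *Let $P$ satisfy (A.1), with $\Delta\ne0$, and let $\delta\in(0,1)$. There is $K_0$, depending only on the constants of (A.1), and there are $c>0$ and $n_0$, depending also on $\delta$, with the following property.*

*Suppose that $n\ge n_0$ and $nD_n\le c$, and let $J$ be any finite number. Then every test of level $\alpha$ over the Gaussian null models has power at most $\alpha+\delta$ at some Gaussian model of $\mathcal V_J(P,K_0)$. This model has a regression operator of finite rank and $\|\tilde\rho\|_\infty\le1/2$.*

*If $\rho_{ij}=0$ for all $j>n$, this remains true for tests that are told the covariance operator of $X$.*

The proof is in Section 5.2.

### 3.3. Comments on both bounds

The two theorems identify $nD_n\asymp1$ as the local minimax detection boundary. Since $J$ is arbitrary in Theorem 3.2, $D_{n,J}$ can be far larger than $D_n$. The oracle then detects the very models that defeat every test ignorant of $\Gamma_\varepsilon$.

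Suppose, for instance, that the squared correlations add up to $r$ and are located at ranks $j\asymp k\le n$ and $i\asymp l$. For $l\le n$, the boundary is $r\asymp\sqrt{kl}/n$. For $l>n$, the oracle still detects at that level, whereas the boundary becomes
$$r\asymp\frac{\sqrt{kn}}{n}\,\frac{\mu_n}{\mu_l}.$$
The loss is at least of order $(l/n)^{a_0-1/2}$.

The lower bound relies on the eigenfunctions being unknown, so structural knowledge about the noise may circumvent it. Exponentially decaying spectra are not covered. We do not claim that the logarithmic factors of the adaptive test are optimal.

## 4. Examples

### 4.1. Minimax rates

Fix $a,b>1$ and a constant $L_1$ that is large enough in terms of $a$ and $b$. Let $\mathcal G$ be the set of Gaussian models with $j^a\lambda_j$ and $j^b\mu_j$ in $[1/L_1,L_1]$ for all $j$. For $p,q>0$, let
$$\mathcal A(r)=\Big\{P\in\mathcal G:\ \sum_{i,j}\rho_{ij}^2(j^{2p}+i^{2q})\le1,\ \ \sum_{i,j}\rho_{ij}^2\ge r\Big\},$$
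$$\mathcal B(r)=\big\{P\in\mathcal G:\ \|S\|_{HS}\le1,\ \ \mathbb E\|SX\|^2\ge r\big\}.$$
In $\mathcal A(r)$ the effect is measured by the sum of the squared canonical correlations, that is, Pillai's trace.

We call $r_n$ the *minimax rate* of such a family if, for all $\alpha$ and $\delta$, there are $c,C>0$ with the following property for large $n$. Some test of level $\alpha$ has power at least $1-\delta$ on the whole class with $r=Cr_n$, while every test of level $\alpha$ has power at most $\alpha+\delta$ somewhere in the class with $r=cr_n$.

**Theorem 4.1.** *Put*
$$\gamma_0=\frac1{1+\frac1{4p}+\frac1{4q}},\qquad \gamma=\min\Bigg\{\gamma_0,\ \frac{b+\frac12}{1+\frac1{4p}+\frac b{2q}},\ \frac{a+\frac12}{1+\frac a{2p}+\frac1{4q}}\Bigg\}.$$

1. *The minimax rate of $\mathcal A$ is $n^{-\gamma}$, and that of $\mathcal B$ is $n^{-2a/(2a+1)}$. The adaptive test attains both within a factor $\log\log n$.*
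2. *Let $p\ge1/4$. The minimax rate of $\mathcal A$ is still $n^{-\gamma}$ when $\Gamma$ is known, whereas $n^{-\gamma_0}$ is attained when $\Gamma_\varepsilon$ is known. Moreover, $\gamma<\gamma_0$ if and only if $q<p/(4p+1)$.*

The proof is in Section 5.3.

### 4.2. Brownian noise

As in the simulations of [1], let $X$ and $\varepsilon$ be Brownian motions, here both standard. Consider a jump proportional to the first score of $X$:
$$S=\tau f\otimes v_1,\qquad f=\mathbf 1_{[1/2,1]},\qquad 0<\tau\le1 .$$
By interlacing, $\mu_i\asymp i^{-2}$. Direct integration gives $\langle f,v_j\rangle^2=\lambda_j$, so $\langle f,(\Gamma_\varepsilon+\mu_l)^{-1}f\rangle\asymp l$. The Sherman–Morrison formula then yields
$$R(k,l)\asymp\min(1,\tau^2l),\qquad D_n\asymp\min(\tau,\tau^2\sqrt n).$$
The local minimax boundary is therefore $\tau\asymp n^{-3/4}$, well below the parametric scale $n^{-1/2}$. For large $J$ we have $D_{n,J}\asymp\tau$, so the oracle detects the hard models of Theorem 3.2 as soon as $\tau\ge C/n$.

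## 5. Proofs

The constants $c,C$ may change from line to line and have the dependence allowed in the statement being proved. Assumption (A.1) gives
$$\sum_{j>k}\lambda_j\le Ck\lambda_k,\qquad\sum_j\frac{\lambda_j}{\lambda_j+\lambda_k}\le Ck,\tag{3}$$
and likewise for $\mu$. For $k\le k_1$ and $l\le l_1$, formula (2) gives
$$R(k_1,l_1)\le\frac{\lambda_k\mu_l}{\lambda_{k_1}\mu_{l_1}}R(k,l),\qquad\text{hence}\qquad D_{2n}\le CD_n.\tag{4}$$

### 5.1. Proof of Theorem 3.1

We need three lemmas. In the last two, the data follow a model satisfying (A.1) and (A.2), and $\lambda,\mu,R$ refer to that model.

**Lemma 5.1.** *If $X$ and $Y$ are independent, then $\mathbb P(T(W)\ge3u)\le e^{-u}$ for $u\ge2$.*

*Proof.* The differences $Y_i$ are symmetric and independent of the $X_i$. Hence $T(W)$ keeps its law if $h_{ij}$ is replaced by $\eta_i\eta_jh_{ij}$, with independent random signs $\eta_i$. Given the data, this is a Rademacher chaos of degree two with variance at most one. By Bonami's inequality [9], its $L^u$ norm is at most $u-1$. Markov's inequality concludes. ∎

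**Lemma 5.2.** *For large $n$ there is $k_0\in\mathbb D_n$, with $k_0\ge cn$, such that with probability at least $1-\delta$,*
$$\Gamma+\lambda_k\le C(\hat\Gamma+\lambda_k)\quad(k\le n),\qquad \hat s_k\ge c\lambda_k\quad(k\le k_0).$$
*Moreover, $\mathbb E\hat s_k\le C\lambda_k$. The same holds for $\Sigma$, $\hat\Sigma$ and $\hat t_l$.*

*Proof.* We use the small-ball method, see [10]. Let $s=\lambda_{2k_0}$ and $F=\{v:\langle\Gamma v,v\rangle=1,\ s\|v\|^2\le1\}$. By (A.2), linear functionals of $X$ and of $Y$ have bounded kurtosis. Hölder's inequality thus gives $\mathbb E|\langle X,v\rangle|\ge c$ on $F$. By symmetrization, contraction and (3),
$$\mathbb E\sup_{v\in F}\Big|\frac1m\sum_i|\langle X_i,v\rangle|-\mathbb E|\langle X,v\rangle|\Big|\le4\Big(\frac{2\operatorname{tr}[\Gamma(\Gamma+s)^{-1}]}{m}\Big)^{1/2}\le C\sqrt{k_0/n}.$$
Take $k_0/n$ of the order of a small constant. By the Markov and Cauchy–Schwarz inequalities, with probability at least $1-\delta$,
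$$\langle\hat\Gamma v,v\rangle\ge c\langle\Gamma v,v\rangle\quad\text{whenever}\quad\langle\Gamma v,v\rangle\ge s\|v\|^2 .$$
On this event $\Gamma\le C\hat\Gamma+s$, and $s\le C\lambda_n$. This proves the first claim. The min-max principle gives $\hat s_k\ge\hat\lambda_{2k}\ge c\lambda_{2k}\ge c\lambda_k$ for $k\le k_0$. Finally, Ky Fan's inequality gives $k\hat s_k\le\sum_{j>k}\langle\hat\Gamma v_j,v_j\rangle$, and we apply (3). ∎

**Lemma 5.3.** *Let $(\omega_{kl})_{k,l\in\mathbb D_n}$ be nonnegative numbers, not all zero, and let $W_0=\sum\omega_{kl}W_{\lambda_k,\mu_l}$. Suppose that $W_0/K_1\le W\le K_1W_0$ on an event $A$ determined by the first two parts of the sample. There is $C$, depending also on $K_1$, such that if $u\ge2$, $n\ge Cu$ and*
$$n\sum\omega_{kl}R(k,l)\ge Cu\Big(\sum\omega_{kl}^2\,kl\Big)^{1/2},$$
*then $\mathbb P(T(W)\ge3u)\ge\mathbb P(A)-5\delta$.*

*If $\Gamma_\varepsilon$ replaces $\hat\Sigma$ and $\|\rho\|_\infty^2\le1/2$, then $l$ may range over any finite subset of $\mathbb D$.*

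*Proof.* Let $Z=Y\otimes X$ and $\mathcal K(Q)=\Sigma Q\Gamma$. The variable $\langle Z,Q\rangle_{HS}$ is the sum of the uncorrelated terms $\langle X,S'QX\rangle$ and $\langle\varepsilon,QX\rangle$. Hence (A.2) gives $\operatorname{Cov}(Z)\le C\mathcal K$. Put
$$\theta=\langle\Delta,W\Delta\rangle_{HS},\qquad\nu=\|\mathcal K^{1/2}W\mathcal K^{1/2}\|_{HS}=\|W^{1/2}\mathcal KW^{1/2}\|_{HS}.$$

On the intersection of $A$ with the two events of Lemma 5.2, $W$ is at most a constant times the population version of $W_0$. The Hilbert–Schmidt norm is monotone on positive operators, so (3) gives
$$\nu^2\le C\sum_{k,l,k_1,l_1}\omega_{kl}\,\omega_{k_1l_1}(k\wedge k_1)(l\wedge l_1)\le C\sum\omega_{kl}^2\,kl.$$
The last step is Schur's test, since $\sum_{k_1\in\mathbb D}(k\wedge k_1)/\sqrt{kk_1}\le C$.

Next let $Q_{kl}=(\Sigma+\mu_l)^{-1}\Delta(\Gamma+\lambda_k)^{-1}$, so that $R(k,l)=\langle\Delta,Q_{kl}\rangle_{HS}$. By Cauchy–Schwarz,
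$$\Big(\sum\omega_{kl}R(k,l)\Big)^2\le\langle\Delta,W_0\Delta\rangle_{HS}\sum\omega_{kl}\langle Q_{kl},(\hat\Sigma+\mu_l)Q_{kl}(\hat\Gamma+\lambda_k)\rangle_{HS}.$$
Since $\hat\Gamma$ and $\hat\Sigma$ are independent, the last sum has mean $\sum\omega_{kl}R(k,l)$. Markov's inequality shows that $\theta\ge c\sum\omega_{kl}R(k,l)$ on $A$, outside an event of probability $\delta$. So, with probability at least $\mathbb P(A)-3\delta$, the ratio $m\theta/\nu$ exceeds any prescribed multiple of $u$, provided the constant in the lemma is large enough.

Given the first two parts of the sample,
$$\mathbb Eh_{12}=\theta,\qquad\operatorname{Var}\mathbb E[h_{12}\mid Z_1]=\langle W\Delta,\operatorname{Cov}(Z)W\Delta\rangle_{HS}\le C\nu\theta,$$
$$\mathbb Eh_{12}^2=\|W^{1/2}(\operatorname{Cov}(Z)+\Delta\otimes\Delta)W^{1/2}\|_{HS}^2\le C(\nu+\theta)^2.$$
The numerator of $T(W)$ thus has variance at most $Cm^2(\nu+\theta)^2+Cm^3\nu\theta$. By Chebyshev's and Markov's inequalities, with conditional probability at least $1-2\delta$, the numerator exceeds $cm^2\theta$ and the denominator is at most $Cm(\nu+\theta)$. Then $T(W)\ge3u$.

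In the oracle case, the inequalities $\Sigma/2\le\Gamma_\varepsilon\le\Sigma$ replace both Lemma 5.2 for $\hat\Sigma$ and the identity $\mathbb E\hat\Sigma=\Sigma$. ∎

The levels in Theorem 3.1 follow from Lemma 5.1 and a union bound. Every model of the neighbourhood satisfies (A.1) with constant $LK^2$. For assertions 1 and 3, apply Lemma 5.3 with $\omega_{kl}=R(k,l)/(kl)$, computed at $P$. In assertion 1 we have
$$\sum\omega_{kl}\tilde R(k,l)\ge D_n^2/K,\qquad\sum\omega_{kl}^2\,kl=D_n^2,$$
and in assertion 3 the same holds with $D_{n,J}$.

For assertion 2, (4) lets us replace $(k,l)$ by $(k\wedge k_0,l\wedge k_0)$ at the cost of a constant. By Lemma 5.2 and Markov's inequality, $\hat s_k\asymp\tilde\lambda_k$ and $\hat t_l\asymp\tilde\mu_l$ with probability at least $1-4\delta$. Apply Lemma 5.3 with a single nonzero weight and $u=u_n$. Replacing $\delta$ by $\delta/9$ completes the proof. ∎

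### 5.2. Proof of Theorem 3.2

The idea is as follows. Unknown eigenfunctions reduce the data to two Gram matrices. A bounded random perturbation of the covariances adds Gaussian noise to these matrices, and this noise hides the components of rank larger than $n$.

Equip the symmetric $n\times n$ matrices with the Hilbert–Schmidt inner product. Below, $G,G_1,G_2$ are standard Gaussian elements of this space, independent of each other and of everything else. We use the following fact [11]. For an $n\times N$ matrix of independent standard normal entries with $n\le N$, each of the events
$$s_{\max}>\sqrt N+\sqrt n+t,\qquad s_{\min}<\sqrt N-\sqrt n-t\tag{5}$$
has probability at most $e^{-t^2/2}$. The first bound, with $N=n$, also applies to $\|G\|_\infty$, since $G$ is the symmetric part of such a matrix.

**Lemma 5.4.** *There are universal constants $c_0,C>0$ with the following property. Let $U$ have $n$ independent $N(0,\Omega)$ rows, of any finite dimension, where $\|\Omega\|_\infty\le c_0/\sqrt n$.*

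*(a) For every fixed matrix $M$ of the same size as $U$,*
$$d_{TV}\big((M+U)(M+U)'+G,\ UU'+G\big)\le C\big(\|MM'\|_{HS}+2^{-n}\big).$$

*(b) Split the columns as $U=(U_1,U_2)$, and let $\Omega_{12}$ be the off-diagonal block of $\Omega$. The total variation distance between the law of $(U_1U_1'+G_1,\ U_2U_2'+G_2)$ and the product of its marginals is at most*
$$C\big(n\|\Omega_{12}\|_{HS}^2+2^{-n}\big).$$

*Proof.* **Step 1: notation.** Let $E$ be the space of symmetric matrices in (a), and of pairs of such matrices in (b). Fix a measurable $f:E\to[0,1]$. Let $\bar f$ be its convolution with the standard Gaussian law on $E$. All derivatives of $\bar f$ are bounded.

Stack the rows of the data matrix into a vector $\xi$, and let $\Phi(\xi)\in E$ be its Gram matrix or pair of Gram matrices. For $A\in E$ we have $\langle\Phi(\xi),A\rangle=\frac12\xi'\mathbf D(A)\xi$, where
$$\mathbf D(A)=2A\boxtimes I\ \ \text{in (a)},\qquad \mathbf D(A_1,A_2)=2(A_1\boxtimes\Pi_1+A_2\boxtimes\Pi_2)\ \ \text{in (b)}.$$
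Here $\boxtimes$ is the Kronecker product, and $\Pi_1,\Pi_2$ project on the two groups of columns. Write $\partial$ for the gradient on $E$. For smooth $g$, the chain rule reads
$$\nabla_\xi\, g(\Phi(\xi))=(\mathbf D(\partial)\xi\,g)(\Phi(\xi)).\tag{6}$$
For a polynomial $F(A,\xi)$ and a Gaussian vector $\xi$, define
$$[F]=\mathbb E\big[(F(\partial,\xi)\bar f)(\Phi(\xi))\big],$$
where $\partial$ acts on $\bar f$ only.

**Step 2: bounding $[F]$.** Let $\zeta=(g_1+\mathrm ig_2)/\sqrt2$, where $g_1,g_2$ are independent standard Gaussian elements of $E$, independent of $\xi$. For a multi-index $\mathbf j$ we have $\partial^{\mathbf j}\bar f(x)=\mathbb E[f(x+g_1)H_{\mathbf j}(g_1)]$, with $H_{\mathbf j}$ the Hermite polynomial. The families $H_{\mathbf j}(g_1)$ and $\zeta^{\mathbf j}$ are both orthogonal, with the same squared norms $\mathbf j!$ (this is Bargmann's isometry [12]). Cauchy–Schwarz therefore gives
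$$|[F]|\le\|F\|_*:=\big(\mathbb E|F(\zeta,\xi)|^2\big)^{1/2}.\tag{7}$$

By (5), the largest operator norm of the matrix components of $\zeta$ has $L^{2n+4}$ norm at most $C_1\sqrt n$, with $C_1$ universal. We take $c_0=1/(8C_1)$.

If $F(A)$ is homogeneous of degree $d\ge1$, orthogonality of the monomials gives $\mathbb E\|\nabla F(\zeta)\|^2=d\,\|F\|_*^2$. The gradient of $\operatorname{tr}(QA_{i_1}\cdots A_{i_d})$ is a sum of $d$ symmetrized products of $Q$ with $d-1$ of the factors. Hence, for any fixed matrix $Q$ and $1\le d\le n+2$,
$$\|\operatorname{tr}(QA_{i_1}\cdots A_{i_d})\|_*\le d\,(C_1\sqrt n)^{d-1}\|Q\|_{HS}.\tag{8}$$

**Step 3: proof of (a).** Let $\mathbf m$ be the stacked form of $M$, let $\mathbf\Omega=I_n\boxtimes\Omega$, and let $\xi\sim N(s\mathbf m,\mathbf\Omega)$ for $s\in[0,1]$. By (6),
$$\tfrac{d}{ds}\mathbb E\bar f(\Phi(\xi))=[\mathbf m'\mathbf D\xi].$$
For a vector $y(A)$ of polynomials, Gaussian integration by parts and (6) give $[y'\xi]=s[y'\mathbf m]+[y'\mathbf\Omega\mathbf D\xi]$. After $n$ iterations, the derivative equals
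$$s\sum_{d=1}^{n+1}[F_d]+\big[\mathbf m'\mathbf D(\mathbf\Omega\mathbf D)^n(\xi-s\mathbf m)\big],$$
where
$$F_d=\mathbf m'\mathbf D(\mathbf\Omega\mathbf D)^{d-1}\mathbf m=2^d\operatorname{tr}(M\Omega^{d-1}M'A^d).$$
Since $0\le M\Omega^{d-1}M'\le\|\Omega\|_\infty^{d-1}MM'$, inequality (8) gives $\|F_d\|_*\le2d\,4^{1-d}\|MM'\|_{HS}$.

By (7) and $\|\mathbf m\|^2\le\sqrt n\|MM'\|_{HS}$, the last term is at most
$$\|\Omega\|_\infty^{n+1/2}(2C_1\sqrt n)^{n+1}\|\mathbf m\|\le C4^{-n}\sqrt n\,\|MM'\|_{HS}^{1/2}\le C\big(\|MM'\|_{HS}+2^{-n}\big).$$
Integrating over $s$ and taking the supremum over $f$ proves (a).

**Step 4: proof of (b).** Let $\Omega_s$ be $\Omega$ with its off-diagonal blocks multiplied by $s\in[0,1]$, and let $\dot\Omega$ be its derivative in $s$. Then $\Omega_s\ge0$ and $\|\Omega_s\|_\infty\le\|\Omega\|_\infty$. Put $\mathbf\Omega=I_n\boxtimes\Omega_s$ and $\dot{\mathbf\Omega}=I_n\boxtimes\dot\Omega$, and let $\xi\sim N(0,\mathbf\Omega)$. The Gaussian interpolation formula and (6) give
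$$2\tfrac d{ds}\mathbb E\bar f(\Phi(\xi))=[\operatorname{tr}(\dot{\mathbf\Omega}\mathbf D)]+[\xi'\mathbf D\dot{\mathbf\Omega}\mathbf D\xi].$$
For a matrix $Q(A)$ of polynomials, integration by parts gives $[\xi'Q\xi]=[\operatorname{tr}(Q\mathbf\Omega)]+[\xi'Q\mathbf\Omega\mathbf D\xi]$. After $n$ iterations, the right-hand side above becomes
$$\sum_{d=1}^{n+2}[F_d]+[\xi'Q_n\xi-\operatorname{tr}(Q_n\mathbf\Omega)],\qquad Q_n=\mathbf D\dot{\mathbf\Omega}\mathbf D(\mathbf\Omega\mathbf D)^n,$$
where now
$$F_d=\operatorname{tr}\big(\dot{\mathbf\Omega}\mathbf D(\mathbf\Omega\mathbf D)^{d-1}\big)=2^d\sum_{i_1,\dots,i_d\in\{1,2\}}\operatorname{tr}(A_{i_1}\cdots A_{i_d})\operatorname{tr}(\dot\Omega\Pi_{i_1}\Omega_s\Pi_{i_2}\cdots\Omega_s\Pi_{i_d}).$$
The last trace vanishes unless $i_1\ne i_d$; in particular $F_1=0$. If $i_1\ne i_d$, one of the factors $\Pi_{i_t}\Omega_s\Pi_{i_{t+1}}$ is also off-diagonal. The trace is then at most $\|\Omega_{12}\|_{HS}^2\|\Omega\|_\infty^{d-2}$ in absolute value. Applying (8) with $Q=I_n$ gives
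$$\|F_d\|_*\le Cd\,2^{-d}\,n\|\Omega_{12}\|_{HS}^2 .$$

Given $\zeta$, the variance of $\xi'Q_n\xi$ is at most $2\|\mathbf\Omega^{1/2}Q_n\mathbf\Omega^{1/2}\|_{HS}^2$. Also $\|\dot{\mathbf\Omega}\|_{HS}=\sqrt{2n}\|\Omega_{12}\|_{HS}$. By (7), the remainder is at most
$$2\sqrt n\,\|\Omega_{12}\|_{HS}\|\Omega\|_\infty^{n+1}(2C_1\sqrt n)^{n+2}\le Cn4^{-n}\|\Omega_{12}\|_{HS}\le C\big(n\|\Omega_{12}\|_{HS}^2+2^{-n}\big).$$
Integrating over $s$ proves (b). ∎

The next lemma creates the Gaussian noise. Let $G^{(N)}$ be a standard Gaussian symmetric $N\times N$ matrix. Put $\Xi=G^{(N)}/(8\sqrt N)$ if this matrix has norm at most $1/2$, and $\Xi=0$ otherwise.

**Lemma 5.5.** *Let $N\ge16n$. Given $\Xi$, let $U$ have $n$ independent $N(0,I+\Xi)$ rows. Then $UU'$ is within total variation distance $2e^{-N/32}$ of $B+\frac{\sqrt N}{64}(G_1+G_2)$, for some random matrix $B$ independent of $(G_1,G_2)$.*

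*Proof.* Write $UU'=Z(I+\Xi)Z'$, where $Z$ has independent standard normal entries and is independent of $\Xi$. By (5), removing the truncation of $\Xi$ costs at most $e^{-2N}$. Given $Z$, the matrix $Z\Xi Z'$ is then Gaussian. Outside an event of probability $e^{-N/32}$ we have $s_{\min}(Z)\ge\sqrt N/2$, and so for symmetric $A$,
$$\operatorname{Var}\big(\langle A,Z\Xi Z'\rangle\mid Z\big)=\frac{\|Z'AZ\|_{HS}^2}{64N}\ge\frac N{1024}\|A\|_{HS}^2 .$$
An independent isotropic Gaussian summand of variance $2N/64^2$ can therefore be split off. ∎

For $k,l\in\mathbb D$, let $I_k=\{k,\dots,2k-1\}$ and $\mathcal E_{kl}=\sum_{j\in I_k,\,i\in I_l}\rho_{ij}^2$. If $\|\rho\|_\infty\le1$, then $\sum_l\mathcal E_{kl}\le k$. Moreover, with constants depending only on (A.1),
$$R(k,l)\asymp\sum_{k_1,l_1\in\mathbb D}\mathcal E_{k_1l_1}\Big(1\wedge\frac{\lambda_{k_1}}{\lambda_k}\Big)\Big(1\wedge\frac{\mu_{l_1}}{\mu_l}\Big).\tag{9}$$

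**Lemma 5.6.** *Let $\lambda,\mu$ satisfy (A.1). Let $\rho$ have finitely many nonzero entries and $\|\rho\|_\infty\le1$, and define $R$ by the series in (2). If $n\ge n_0$ and $nD_n\le c$, there are priors $\pi_0,\pi_1$ on Gaussian models with the following properties.*

1. *The two mixture laws of the sample are within total variation distance $\delta$.*
2. *Under both priors, $\tilde\lambda_j\asymp\lambda_j$ and $\tilde\mu_j\asymp\mu_j$, with constants depending only on (A.1).*
3. *Under $\pi_0$, $\tilde S=0$. Under $\pi_1$, $\tilde S$ has finite rank and $\|\tilde\rho\|_\infty\le1/2$.*
4. *Under $\pi_1$, there are disjoint groups of principal components of $X$ with variances $\lambda_k$, $k\in\mathbb D$, and of $Y$ with variances $\mu_l$, $l\in\mathbb D$. The squared correlations between groups $k$ and $l$ add up to $\mathcal E_{kl}/4$, and all other correlations vanish.*

*If $\rho_{ij}=0$ for $j>n$, all these models can be taken with the same covariance of $X$.*

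*Proof.* **Step 1: construction.** Let $N$ be the smallest element of $\mathbb D$ with $N\ge16n$ and $128/\sqrt N\le c_0/\sqrt n$. Then $N\asymp n$, and $D_N\le CD_n$ by (4). Choose a dyadic $J_0>N$ larger than all indices in the support of $\rho$. Call the indices below $N$ the *head*, and those in $[N,J_0)$ the *tail*.

We form four independent Gaussian pairs, one for each choice of head or tail on the $X$ side and on the $Y$ side. Under $\pi_1$, the coordinates on each side of a pair are independent. Coordinate $j\in I_k$ of $X$ has variance $\lambda_k$, and coordinate $i\in I_l$ of $Y$ has variance $\mu_l$. The cross-correlations, and the null version of each pair, are specified in Steps 3 to 5. The cross-correlation matrices will have norm at most $1/2$. The null covariances will lie between $3/4$ and $1$ times those just described.

Under both priors we add the following.

* We append to $X$ an independent block of $N$ coordinates with covariance $\lambda_N(I+\Xi)$. We append to $Y$ a similar block, using $\mu_N$ and an independent copy of $\Xi$.
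* We rotate the resulting finite-dimensional vectors $X$ and $Y$ by two independent Haar orthogonal matrices, drawn once for the whole sample.
* We append independent coordinates with variances $\lambda_j$ and $\mu_j$, $j\ge J_0$, and identify the coordinates with a basis of $H$.

Every such Gaussian law satisfies (1) with $\tilde S$ of finite rank. The spectrum of the covariance of $X$ contains a sequence bounded below by $\frac34\lambda_j$. It is also the union of three sequences bounded above by $C\lambda_j$. Hence
$$\tfrac34\lambda_j\le\tilde\lambda_j\le C\lambda_{\lceil j/3\rceil}\le C\lambda_j,$$
and similarly for $Y$. This is assertion 2.

**Step 2: reduction to the four pairs.** After a Haar rotation, the law of a data matrix depends only on its Gram matrix. It therefore suffices to compare the joint laws of the two Gram matrices of the rotated coordinates. Each is the sum of the contributions of the four pairs and of the appended block.

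Apply Lemma 5.5 on both sides and under both priors, at a total cost of $8e^{-N/32}$. This supplies each of the two tail contributions of $X$ with an independent summand $\sigma_XG$, and each of those of $Y$ with an independent summand $\sigma_YG$, where
$$\sigma_X=\lambda_N\sqrt N/64,\qquad\sigma_Y=\mu_N\sqrt N/64.$$
Now reveal the four pairs separately, the heads in full and the tails through their noisy Gram matrices. This can only increase the distance. By independence, the distance is then at most the sum of four distances. After division of the tails by $\sqrt{\sigma_X}$ and $\sqrt{\sigma_Y}$, their covariance in any pair has norm at most $128/\sqrt N$. So Lemma 5.4 applies.

**Step 3: tail and tail.** Use the correlations $\rho_{ij}/2$ under $\pi_1$ and zero under $\pi_0$. By (9), the normalized cross-covariance satisfies
$$\|\Omega_{12}\|_{HS}^2=\sum_{k,l\ge N}\frac{\lambda_k\mu_l\,\mathcal E_{kl}}{4\sigma_X\sigma_Y}\le C\frac{R(N,N)}N\le CD_N.$$
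By Lemma 5.4(b), the distance is at most $C(nD_N+2^{-n})$.

**Step 4: head and tail.** Take the head on the $X$ side. For $j\in I_k$ with $k<N$, and each dyadic $l\in[N,J_0)$, give coordinate $j$ of $X$ the correlation $\frac12(\mathcal E_{kl}/k)^{1/2}$ with coordinate $l+j\in I_l$ of $Y$. All other correlations are zero. The columns of this correlation matrix have disjoint supports and norms at most $1/2$.

Let $z_j\in\mathbb R^n$ be the vector of standardized scores of coordinate $j$. The data matrix of the $Y$ side is $\sum_{j<N}z_j\theta_j'$ plus independent noise. The vectors $\theta_j$ are orthogonal, and by (9),
$$\|\theta_j\|^2=\sum_{l\ge N}\frac{\mu_l\,\mathcal E_{kl}}{4k}\le C\mu_N\frac{R(k,N)}k .$$
Under $\pi_0$ we remove the signal and keep the same noise.

Condition on the $z_j$ and apply Lemma 5.4(a), with $MM'=\sigma_Y^{-1}\sum_j\|\theta_j\|^2z_jz_j'$. Since $\mathbb E\|z_j\|^4\le3n^2$ and $\mathbb E\langle z_i,z_j\rangle^2=n$ for $i\ne j$,
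$$\mathbb E\|MM'\|_{HS}^2\le\frac{3n^2+nN}{\sigma_Y^2}\sum_{j<N}\|\theta_j\|^4\le Cn^2\sum_{k\in\mathbb D_N}\frac{R(k,N)^2}{kN}\le Cn^2D_N^2 .$$
The distance is again at most $C(nD_N+2^{-n})$. The pair with the head on the $Y$ side is obtained by exchanging the roles of $X$ and $Y$.

**Step 5: head and head.** Here we use random signs, following [5]. Under $\pi_0$ the correlations are zero. Under $\pi_1$ they are
$$V_{ij}=\pm\tfrac12\big(\mathcal E_{kl}/(kl)\big)^{1/2},\qquad j\in I_k,\ i\in I_l.$$
Let $\beta^2=\sum V_{ij}^4$. By (9), $\beta\le CD_N$. Thus $\|V\|_{HS}^2\le N\beta\le1/4$ when $nD_n$ is small. For independent signs,
$$\mathbb E\|V'V\|_{HS}^2\le\sum_j\Big(\sum_iV_{ij}^2\Big)^2+\sum_i\Big(\sum_jV_{ij}^2\Big)^2\le2N\beta^2 .$$
We condition the signs on $\|V'V\|_{HS}^2\le4N\beta^2$. This event has probability at least $1/2$ and is invariant under $V\mapsto-V$.

Let $V_1,V_2$ be two independent draws and $Q=V_1'V_2$. Gaussian integration gives $1+\chi^2=\mathbb E\det(I-Q)^{-n}$ for the divergence of the mixture from the null law. We have $\|Q\|_\infty\le1/4$ and $\|Q\|_{HS}^2\le4N\beta^2$, so $-\log\det(I-Q)\le\operatorname{tr}Q+4N\beta^2$. By symmetry,
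$$1+\chi^2\le e^{4nN\beta^2}\,\mathbb E\cosh(n\operatorname{tr}Q)\le e^{4nN\beta^2}\big(1+4(e^{n^2\beta^2/2}-1)\big).$$
In the last step we removed the conditioning from the nonnegative variable $\cosh(n\operatorname{tr}Q)-1$. The distance is therefore at most $CnD_N$.

**Step 6: conclusion.** The total distance is at most $C(nD_n+2^{-n})+8e^{-N/32}$, which proves assertion 1. Assertions 3 and 4 hold by construction.

If $\rho_{ij}=0$ for $j>n$, the two pairs containing a tail of $X$ have the same law under both priors. In the other two pairs $X$ was revealed in full. We may then take $\Xi=0$ and no rotation on the $X$ side, so that the covariance of $X$ is fixed. ∎

To prove Theorem 3.2, truncate the correlation matrix of $P$ to a finite square. This does not increase its norm or $D_n$. For a large enough square, it retains at least half of $R(k,l)$ for each of the finitely many $k,l\in\mathbb D_J$.

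Apply Lemma 5.6 to the truncated matrix. By assertions 2 and 4 and by (9), the prior $\pi_1$ is supported on $\mathcal V_J(P,K_0)$, with $K_0$ depending only on (A.1). By assertion 1, a test of level $\alpha$ has average power at most $\alpha+\delta$ under $\pi_1$. ∎

### 5.3. Proof of Theorem 4.1

**The exponent.** Let $g_a(k)=\max\{\sqrt k,\sqrt n(k/n)^a\}$, and define $g_b$ likewise. Consider the increasing function
$$\psi(x)=x+\max\Big\{\frac x{4p},\ \frac12-a+\frac{ax}{2p}\Big\}+\max\Big\{\frac x{4q},\ \frac12-b+\frac{bx}{2q}\Big\}.$$
It is the maximum of four affine functions, so the root of $\psi=1$ is the smallest of the four corresponding roots. When a second entry attains its maximum, that maximum is at least $1/2$. This cannot happen in both maxima at the root, which is positive. Hence the root is $\gamma$.

Let $r_n=n^{-\gamma}$, and let $k,l$ be the smallest dyadic numbers with $k^{-2p}\le r_n$ and $l^{-2q}\le r_n$. The equation $\psi(\gamma)=1$ means that
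$$g_a(k)g_b(l)\asymp nr_n.\tag{10}$$

**Upper bound for $\mathcal A$.** Let $r\ge2r_n$. For $P\in\mathcal A(r)$, the smoothness condition gives $\sum_{j\le k,\,i\le l}\rho_{ij}^2\ge r/2$. Let $k_1=k\wedge\max\mathbb D_n$ and $l_1=l\wedge\max\mathbb D_n$. By (2) and (10),
$$\frac{nR(k_1,l_1)}{\sqrt{k_1l_1}}\ge\frac{cnr}{g_a(k)g_b(l)}\ge c\,\frac r{r_n}.$$
Lemmas 5.1 and 5.3, with $W=W_{k_1^{-a},\,l_1^{-b}}$, give the upper bound. Theorem 3.1(2) gives the adaptive statement.

**Lower bound for $\mathcal A$.** Apply Lemma 5.6 with $\lambda_j=j^{-a}$, $\mu_i=i^{-b}$ and the single nonzero entry $\rho_{lk}=2\sqrt{c_1r_n}$. Summing geometric series and using (10) gives
$$nD_n\le\frac{Cc_1nr_n}{g_a(k)g_b(l)}\le Cc_1 .$$
Under $\pi_1$, the squared correlations add up to $c_1r_n$. They involve only the eigenvalues $k^{-a}$ and $l^{-b}$, whose ranks are at most $Ck$ and $Cl$. The smoothness sum is therefore at most $Cc_1$. For small $c_1$ and large $L_1$, the lemma applies and $\pi_1$ is supported on $\mathcal A(c_1r_n)$.

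**The class $\mathcal B$.** Take a dyadic $k\asymp n^{2/(2a+1)}$, so that $k^{-a}\asymp\sqrt k/n$. On $\mathcal B(r)$,
$$R(k,1)\ge\frac1{4\mu_1}\sum_{j\le k}\lambda_j\|Sv_j\|^2\ge c\,(r-\lambda_k),$$
and the upper bounds follow as before. For the lower bound, use Lemma 5.6 with the single entry $\rho_{1k}=2\sqrt{c_1k^{-a}}$. Then $nD_n\le Cc_1$. Under $\pi_1$ we have $\mathbb E\|\tilde SX\|^2=c_1k^{-a}$ and $\|\tilde S\|_{HS}^2=c_1$.

**Known covariances.** Let $p\ge1/4$. Then $\gamma\le\gamma_0<2p$, so $k\le n$ for large $n$ in the lower bound for $\mathcal A$. By the last sentence of Lemma 5.6, that bound holds when $\Gamma$ is known.

Every model of $\mathcal A(r)$ has $\|\rho\|_\infty^2\le1/2$. When $\Gamma_\varepsilon$ is known, we may thus apply the oracle case of Lemma 5.3, with dyadic $k\asymp n^{\gamma_0/(2p)}$ and $l\asymp n^{\gamma_0/(2q)}$. For $r\ge Cn^{-\gamma_0}$ we have $R(k,l)\ge r/8$, while $\sqrt{kl}\asymp n^{1-\gamma_0}$. So the rate $n^{-\gamma_0}$ is attained.

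Finally, $\gamma<\gamma_0$ if and only if $\psi(\gamma_0)>1$. Since $\gamma_0<2p$, this means $\gamma_0>2q$, that is, $q<p/(4p+1)$. ∎

## References

[1] C. Crambes, N. Hilgert, T. Manrique, Estimation of the noise covariance operator in functional linear regression with functional outputs, Statistics and Probability Letters 113 (2016) 7–15.

[2] N. Hilgert, A. Mas, N. Verzelen, Minimax adaptive tests for the functional linear model, Annals of Statistics 41 (2013) 838–869.

[3] P. Kokoszka, I. Maslova, J. Sojka, L. Zhu, Testing for lack of dependence in the functional linear model, Canadian Journal of Statistics 36 (2008) 207–222.

[4] H. Dette, J. Tang, Statistical inference for function-on-function linear regression, arXiv:2109.13603.

[5] Yu. I. Ingster, Asymptotically minimax hypothesis testing for nonparametric alternatives I–III, Mathematical Methods of Statistics 2 (1993).

[6] A. Ramdas, D. Isenberg, A. Singh, L. Wasserman, Minimax lower bounds for linear independence testing, arXiv:1601.06259.

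[7] K. Fukumizu, A. Gretton, X. Sun, B. Schölkopf, Kernel measures of conditional dependence, Advances in Neural Information Processing Systems 20 (2008).

[8] O. Hagrass, B. K. Sriperumbudur, B. Li, Spectral regularized kernel two-sample tests, Annals of Statistics 52 (2024).

[9] A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, Annales de l'Institut Fourier 20 (1970) 335–402.

[10] V. Koltchinskii, S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, International Mathematics Research Notices (2015) 12991–13008.

[11] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, pp. 317–366.

[12] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Communications on Pure and Applied Mathematics 14 (1961) 187–214.
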